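# A short proof of the almost sure rate in kernel density estimation for a mixing process on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns Pelletier's density estimator for a stationary $\alpha$-mixing process on a compact Riemannian manifold of dimension $d$. Isman, Nefzi, Mbaye, Khardani and Yao state that its uniform error is almost surely $O\big(h_n^2+\sqrt{\log n/(nh_n^d)}\big)$. We give a short, self-contained proof. The estimator is reduced to counts of observations in balls, and all the counts are controlled together by stopping a sum of exponentials. No coupling is used and no concentration inequality is quoted. The proof covers the whole stated range $\nu>3$ of mixing exponents, whereas the original argument for the uniform rate uses $\nu>d+3$.

**Key words:** Kernel density estimator, Riemannian manifolds, Strong mixing, Almost sure convergence, Maximal inequality.

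## 1 Introduction

Directions, positions on the Earth and phases of signals take their values in manifolds, and they are often recorded over time. For independent data on a compact Riemannian manifold, Pelletier (2005) introduced a kernel estimator $\widehat f_n$ of the density $f$, and Henry and Rodriguez (2009) studied its strong uniform consistency.

Isman et al. (2025) treat a stationary process with mixing coefficients $\alpha(n)\le Cn^{-\nu}$. Their strongest consistency result is their Theorem 3.6 (references to that paper are to its preprint version). Under their standing assumptions, it asserts that if

$$\nu>3\qquad\text{and}\qquad nh_n^{\frac{d(\nu+1)}{\nu-3}}(\log n)^{-\frac{\nu-1}{\nu-3}}g(n)^{-\frac{2}{\nu-3}}\to\infty, \tag{1.1}$$

where $g(n)=\log n\,(\log\log n)^{1+\varepsilon}$, then

$$\sup_{x\in\mathcal M}|\widehat f_n(x)-f(x)|=O_{a.s.}\left(h_n^2+\sqrt{\frac{\log n}{nh_n^d}}\right), \tag{1.2}$$

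and in particular that this rate holds at each point. This is the theorem proved here.

Their proof follows the usual Euclidean route, for which see Bosq (1998) and Hansen (2008). It computes the asymptotic variance and imports an exponential inequality, of a kind obtained by coupling blocks with independent copies and applying Bernstein's inequality. It then estimates the oscillation of the kernel and of the volume density, and takes a union bound over a net and over all sample sizes. The union bound multiplies the mixing error by the size of the net. For this reason their proof of the uniform statement invokes $\nu>d+3$ and a bandwidth condition stronger than (1.1). We know of no earlier proof under (1.1) as stated. Related uniform bounds assume $\beta$-mixing (Escanciano (2020)) or geometric $\alpha$-mixing (Alvarez and Pinto (2023), Dedecker et al. (2026)).

The proof below rests on two observations.

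1. At the precision $h_n^2$, the volume density can be replaced by $1$, and the kernel is a mixture of indicators of balls. It is therefore enough to count observations in balls, and balls are discretized by inclusion.
2. The mixing condition can be applied once per block to the whole family of balls. The mixing error is then multiplied only by the square root of the number of balls that contain a given point.

Several ingredients are borrowed. The passage from a kernel to indicators is in the spirit of Nadaraya (1965). Alternating blocks go back to Bernstein, and our block length is that of Isman et al. (2025). The dyadic grouping of sample sizes and bandwidths is as in Einmahl and Mason (2005). Lemma 5.1 is, up to its constant, a covariance inequality of Dehling and Philipp (1982). We prove it by the standard truncation argument for Grothendieck's inequality (Diestel et al. (1995), Chapter 1). In Lemma 5.2 we combine it with the potential of the exponential weights method (Cesa-Bianchi and Lugosi (2006)), stopped as in Doob's maximal inequality. For a single set, that lemma is a variant of Theorem 6.1 of Rio (2017). Its form for a family of sets, and the resulting proof of (1.2), are the contribution of this note.

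Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. All proofs are in Section 5.

## 2 General setting and notations

Let $\mathcal M$ be a compact Riemannian manifold without boundary, of dimension $d\ge1$, with distance $d(\cdot,\cdot)$ and volume measure $\mu$. We write $B(x,r)$ for the closed ball, which is empty if $r<0$, and $\omega$ for the volume of the unit ball of $\mathbb R^d$.

Let $\theta_x$ be the volume density, so that $d\mu=\theta_x(\exp_xv)\,dv$ in normal coordinates at $x$. We use one standard geometric fact (see Chavel (2006)): there is $r_0\in(0,1]$, smaller than the injectivity radius, such that uniformly in $x\in\mathcal M$ and $\|v\|\le r_0$,

$$\theta_x(\exp_xv)=1+O(\|v\|^2),\qquad \tfrac12\le\theta_x(\exp_xv)\le2. \tag{2.1}$$

In particular, $\frac12\omega r^d\le\mu(B(x,r))\le2\omega r^d$ for $0\le r\le r_0$.

Let $(X_i)$ be a strictly stationary $\mathcal M$-valued process whose marginal law $P$ has density $f$. For two $\sigma$-fields, put

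$$\alpha(\mathcal F,\mathcal G)=\sup_{F\in\mathcal F,\,G\in\mathcal G}|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|,$$

and let $\alpha(n)=\sup_k\alpha\big(\sigma(X_1,\dots,X_k),\sigma(X_i,\ i\ge k+n)\big)$. Pelletier's estimator is $\widehat f_n=\widehat f_{n,h_n}$, where

$$\widehat f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^n\frac1{\theta_x(X_i)}K\left(\frac{d(x,X_i)}h\right).$$

The letter $C$ denotes constants that depend only on $\mathcal M$, $K$, $f$ and the constants in the hypotheses.

### Assumptions

**H1:** $K:[0,\infty)\to[0,\infty)$ is Lipschitz, vanishes on $[1,\infty)$, and satisfies $\int_{\mathbb R^d}K(\|v\|)\,dv=1$.

**H2:** $\alpha(n)\le Cn^{-\nu}$, with $\nu>2$.

**H3:** $h_n\to0$.

**H4:** $f$ is of class $C^2$.

**H5:** For $i\ne j$, the pair $(X_i,X_j)$ has a density $f_{i,j}$, and $|f_{i,j}(y,z)-f(y)f(z)|\le M$ for a fixed constant $M$.

### Comments on these assumptions

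Each assumption follows from the one with the same label in Isman et al. (2025). Their **H3** also requires $nh_n^{d+4}\to\infty$, which is not needed here. The sequence $(h_n)$ need not be monotone. We express lower bounds on it in the form

$$(nh_n^d)^{\nu+1}\ge n^b\quad\text{for all large }n. \tag{2.2}$$

## 3 Asymptotic results

### Mean squared error and convergence in probability

**Proposition 3.1** *Under **H1**, **H2**, **H4** and **H5**, for $0<h\le r_0$,*

$$\sup_{x\in\mathcal M}\mathbb E\big(\widehat f_{n,h}(x)-f(x)\big)^2\le C\left(h^4+\frac1{nh^d}\right).$$

This by-product of the reduction to balls is Theorem 3.1 of Isman et al. (2025). By Markov's inequality it also gives the pointwise part of their Theorem 3.4. The almost sure results come from the next bound.

**Proposition 3.2** *Assume **H1**, **H2**, **H4** and **H5**. Let $N\ge2$ be an integer, $N^{-1/d}\le H\le r_0/4$, $N^{-1}\le\delta\le1$ and $p\ge1$. Outside an event of probability at most*

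$$C\left(N^{-1}+\delta^{-(d+1)/2}Np^{-(\nu+1)}\right), \tag{3.1}$$

*we have, simultaneously for all $n\in[N/2,N]$, $h\in[H/2,H]$ and $x\in\mathcal M$,*

$$|\widehat f_{n,h}(x)-f(x)|\le C\left(H^2+\delta+\frac1p+\frac{p\log N}{NH^d}\right). \tag{3.2}$$

### Almost sure convergence

**Theorem 3.3** *Assume **H1** to **H5**.*

*(i) If (2.2) holds with some $b>4-\frac6{d+4}$, then (1.2) holds.*

*(ii) If (2.2) holds with $b=2$, then $\sup_{x\in\mathcal M}|\widehat f_n(x)-f(x)|\to0$ a.s.*

**Corollary 3.4** *Assume **H1** to **H5**.*

*(a) Condition (1.1) implies (1.2).*

*(b) If $\nu>d+1$ and $nh_n^{d(\nu+d+3)/(\nu-d-1)}\to\infty$, then (1.2) holds.*

*(c) If $nh_n^{d(\nu+1)/(\nu-1)}\to\infty$, then $\sup_{x\in\mathcal M}|\widehat f_n(x)-f(x)|\to0$ a.s.*

Part (a) is Theorem 3.6 of Isman et al. (2025) at its stated strength. Part (b) turns the uniform rate in probability of their Theorem 3.4 into an almost sure rate. Part (c) contains their Theorem 3.5.

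## 4 Conclusion

The rate (1.2) follows from the expansion (2.1), two short lemmas and the Borel–Cantelli lemma. Coupling, Bernstein's inequality, variance asymptotics and estimates on the dependence of $\theta_x$ on $x$ are all avoided. We do not claim that the threshold for $b$ in Theorem 3.3 is optimal. Results of Isman et al. (2025) not named in Section 3, such as their central limit theorem, are not considered here.

## 5 Proofs

### Reduction to balls

Let $\Lambda_n(B)=\#\{1\le i\le n:X_i\in B\}$, and put

$$S_n(B)=\Lambda_n(B)-nP(B),\qquad\Delta_n(x,r)=\Lambda_n(B(x,r))-n\omega r^df(x).$$

Let $B=B(x,r)$ with $0\le r\le r_0$. By **H4**, (2.1) and compactness,
$(f\theta_x)(\exp_xv)=f(x)+\langle\operatorname{grad}f(x),v\rangle+O(\|v\|^2)$ uniformly in $x$. The linear term integrates to zero over $\{\|v\|\le r\}$, so

$$P(B(x,r))=\omega r^df(x)+O(r^{d+2}). \tag{5.1}$$

For $k\ge1$, the quantity $|\operatorname{Cov}(\mathbf 1_B(X_1),\mathbf 1_B(X_{1+k}))|$ is at most $M\mu(B)^2$ by **H5**, and at most $\alpha(k)$ by definition. It is therefore at most their geometric mean, which is bounded by $Cr^dk^{-\nu/2}$. Since $\nu>2$ and $P(B)\le Cr^d$,

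$$\operatorname{Var}S_n(B(x,r))\le Cnr^d. \tag{5.2}$$

Now let $h\le r_0$, and let $\widetilde f$ be the estimator $\widehat f_{n,h}$ with $\theta_x$ replaced by $1$. By **H1**, $K(s)=-\int_0^1K'(u)\mathbf 1_{\{s\le u\}}\,du$. Taking $s=\|v\|$ and integrating over $\mathbb R^d$ gives $1=-\int_0^1K'(u)\,\omega u^d\,du$. Hence

$$\widetilde f(x)-f(x)=-\frac1{nh^d}\int_0^1K'(u)\,\Delta_n(x,uh)\,du.$$

Since $K\ge0$, (2.1) gives $|\widehat f_{n,h}-\widetilde f|\le Ch^2\widetilde f\le Ch^2(f+|\widetilde f-f|)$. As $f$ and $K'$ are bounded,

$$|\widehat f_{n,h}(x)-f(x)|\le Ch^2+\frac C{nh^d}\int_0^1|\Delta_n(x,uh)|\,du. \tag{5.3}$$

### Proof of Proposition 3.1

By (5.1) and (5.2), $\mathbb E\Delta_n(x,r)^2\le C(nh^d+n^2h^{2d+4})$ for $0\le r\le h$. Square (5.3), apply Jensen's inequality to the integral, and take expectations. ∎

### Two lemmas

For random vectors in a finite-dimensional Euclidean space, write $\operatorname{Cov}(V,W)=\mathbb E\langle V,W\rangle-\langle\mathbb EV,\mathbb EW\rangle$.

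**Lemma 5.1** *If $V$ is $\mathcal F$-measurable, $W$ is $\mathcal G$-measurable and $\|V\|,\|W\|\le1$, then $|\operatorname{Cov}(V,W)|\le32\,\alpha(\mathcal F,\mathcal G)$, whatever the dimension.*

*Proof.* Write $\alpha=\alpha(\mathcal F,\mathcal G)$. If $\xi$ and $\eta$ take values in $[-2,2]$ and are measurable for $\mathcal F$ and $\mathcal G$ respectively, then

$$|\operatorname{Cov}(\xi,\eta)|=\left|\int_{-2}^2\int_{-2}^2\operatorname{Cov}(\mathbf 1_{\{\xi>a\}},\mathbf 1_{\{\eta>a'\}})\,da\,da'\right|\le16\alpha. \tag{5.4}$$

Let $\kappa\le2$ be the supremum of $|\operatorname{Cov}(V,W)|$ over all pairs as in the statement, in all finite dimensions. Take such a pair in $\mathbb R^m$. Give $\{-1,1\}^m$ the uniform probability, and define the linear isometry $J:\mathbb R^m\to L^2(\{-1,1\}^m)$ by $(Jv)(s)=\langle s,v\rangle$. Expanding the fourth power gives $\|(Jv)^2\|^2\le3\|v\|^4$.

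Let $V'$ and $W'$ be the functions $JV$ and $JW$ clipped to $[-2,2]$. Their norms are at most $1$. Clipping moves a number $a$ by $(|a|-2)_+\le a^2/8$, so $JV-V'$ and $JW-W'$ have norms at most $\sqrt3/8<1/4$. Now

$$\operatorname{Cov}(V,W)=\operatorname{Cov}(V',W')+\operatorname{Cov}(JV-V',JW)+\operatorname{Cov}(V',JW-W').$$

The first term is an average over $s$ of covariances bounded by (5.4). Each of the other two is at most $\kappa/4$ in absolute value, because $L^2(\{-1,1\}^m)$ is itself a finite-dimensional Euclidean space. Thus $\kappa\le16\alpha+\kappa/2$. ∎

**Lemma 5.2** *Let $\mathcal B$ be a finite family of Borel sets such that each point of $\mathcal M$ lies in at most $D$ of them. Let $N,p\ge1$ be integers, and suppose that $\operatorname{Var}S_p(B)\le pv$ for all $B\in\mathcal B$. Then, for $t>0$,*

$$\mathbb P\left(\max_{n\le N,\ B\in\mathcal B}|S_n(B)|>p(2t+1)+\frac{Nv}p\right)\le4|\mathcal B|e^{-t}+64e\sqrt D\,\frac Np\,\alpha(p).$$

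*Proof.* Cut $\{1,\dots,N\}$ into $\lfloor N/p\rfloor$ consecutive blocks of length $p$ and a remainder. Fix a sign $\sigma\in\{-1,1\}$, and keep either the odd-numbered or the even-numbered blocks. Let $q$ be the number of blocks kept, and let $A_j(B)$ be the proportion of the observations of the $j$-th kept block that fall in $B$. Define

$$U_j(B)=\sigma\big(A_j(B)-P(B)\big),\qquad Y_j(B)=e^{U_j(B)-v/p},$$

$$W_j(B)=e^{-t}\prod_{i=1}^jY_i(B),\qquad T_j=\sum_{B\in\mathcal B}W_j(B).$$

We regard $A_j$, $Y_j$ and $W_j$ as vectors of $\mathbb R^{\mathcal B}$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\mathbb EY_j(B)\le(1+v/p)e^{-v/p}\le1$.

Let $\tau$ be the first $j\in\{0,\dots,q\}$ with $T_j\ge1$, and let $\tau=\infty$ if there is none. The vector $V_j=\mathbf 1_{\{\tau\ge j\}}W_{j-1}$ has nonnegative entries with sum at most $1$, so $\|V_j\|\le1$. Writing $\mathbf 1$ for the vector of ones and telescoping,

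$$\mathbb P(\tau\le q)\le\mathbb ET_{\tau\wedge q}=T_0+\sum_{j=1}^q\mathbb E\langle V_j,Y_j-\mathbf 1\rangle\le|\mathcal B|e^{-t}+\sum_{j=1}^q\operatorname{Cov}(V_j,Y_j). \tag{5.5}$$

The last step uses $\langle\mathbb EV_j,\mathbb EY_j-\mathbf 1\rangle\le0$.

Consider the deterministic vector $y(B)=e^{-\sigma P(B)-v/p}$. The mean value theorem gives $|Y_j(B)-y(B)|\le eA_j(B)$. Also $\sum_BA_j(B)^2\le\sum_BA_j(B)\le D$, so $\|Y_j-y\|\le e\sqrt D$. The vector $V_j$ depends only on the first $j-1$ kept blocks, which are separated from the $j$-th by $p$ indices. Lemma 5.1 therefore gives

$$\operatorname{Cov}(V_j,Y_j)=\operatorname{Cov}(V_j,Y_j-y)\le32e\sqrt D\,\alpha(p).$$

Add (5.5) over the two signs and the two parities. The four values of $q$ have sum at most $2N/p$. So, outside an event whose probability obeys the stated bound, $\tau=\infty$ in all four cases. Then every $W_j(B)$ is less than $1$, that is, $\sum_{i\le j}U_i(B)<t+jv/p$. Consequently the complete blocks in $\{1,\dots,n\}$ contribute at most $p(2t+Nv/p^2)$ to $|S_n(B)|$. The remaining indices contribute at most $p$. ∎

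### Proof of Proposition 3.2

Choose a maximal set $\Gamma\subset\mathcal M$ of points at mutual distances greater than $\delta H$. Let $\mathcal B$ be the family of balls with centre in $\Gamma$ whose radius is an integer multiple of $\delta H$ in $[0,3H]$.

The balls $B(z,\delta H/2)$, $z\in\Gamma$, are disjoint. Comparing volumes shows that $|\Gamma|\le C(\delta H)^{-d}$, and that at most $C\delta^{-d}$ points of $\Gamma$ lie within $3H$ of any given point. There are at most $4/\delta$ radii. Hence

$$|\mathcal B|\le CH^{-d}\delta^{-d-1}\le CN^{d+2},\qquad D\le C\delta^{-d-1}.$$

Apply Lemma 5.2 with block length $\lceil p\rceil$, with $t=(d+3)\log N$, and with $v=CH^d$ as given by (5.2). Outside an event of probability at most (3.1),

$$\max_{n\le N,\ B\in\mathcal B}|S_n(B)|\le C\left(p\log N+\frac{NH^d}p\right). \tag{5.6}$$

Given $x\in\mathcal M$ and $0\le r\le H$, maximality provides $z\in\Gamma$ with $d(x,z)\le\delta H$. Round $r-\delta H$ down and $r+\delta H$ up to multiples of $\delta H$. The balls $B^-$ and $B^+$ with centre $z$ and these radii belong to $\mathcal B\cup\{\emptyset\}$, and

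$$B(x,r-3\delta H)\subset B^-\subset B(x,r)\subset B^+\subset B(x,r+3\delta H).$$

Applying (5.1) to the two outer balls gives $P(B^\pm)=\omega r^df(x)+O\big(H^d(\delta+H^2)\big)$. If $r<3\delta H$, the lower estimate is trivial, since then $r^d\le3\delta H^d$. As $\Lambda_n(B^-)\le\Lambda_n(B(x,r))\le\Lambda_n(B^+)$, we obtain, for $n\le N$,

$$|\Delta_n(x,r)|\le\max_{B\in\mathcal B}|S_n(B)|+CNH^d(\delta+H^2).$$

Insert this and (5.6) in (5.3), and use $nh^d\ge2^{-d-1}NH^d$. This gives (3.2). ∎

### Proof of Theorem 3.3

Call a pair $(N,H)=(2^k,2^{-l})$, with $k,l$ positive integers, *admissible* if $H\le r_0/4$ and $(NH^d)^{\nu+1}\ge N^b$. Such a pair has $H\ge N^{-1/d}$, so there are at most $k$ admissible pairs with $N=2^k$.

For large $n$, the powers of two $N\in[n,2n)$ and $H\in[h_n,2h_n)$ form an admissible pair. Indeed, **H3** and (2.2) force $b<\nu+1$, and then $H^{d(\nu+1)}\ge n^{b-\nu-1}\ge N^{b-\nu-1}$.

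Suppose that $\delta$ and $p$ are chosen for each admissible pair with $N$ large, so that (3.1) is at most $CN^{-\gamma}$ for a fixed $\gamma>0$. Since $\sum_kk2^{-\gamma k}<\infty$, the Borel–Cantelli lemma shows that almost surely (3.2) holds for all admissible pairs with $N$ large enough. It then applies to $\widehat f_n$ for all large $n$. It remains to choose $\delta$ and $p$.

**Proof of (i).** Take $\delta=N^{-2/(d+4)}$ and $p=\sqrt{NH^d/\log N}$, which exceeds $1$ for large $N$. The second term of (3.1) is at most

$$CN^{\frac{d+1}{d+4}+1-\frac b2}(\log N)^{\frac{\nu+1}2}.$$

The exponent of $N$ is negative because $b>4-\frac6{d+4}$.

If $H^2<\delta$, then $NH^d<N^{4/(d+4)}=\delta^{-2}$. So in every case $\delta\le H^2+(NH^d)^{-1/2}$, and the right side of (3.2) is at most

$$C\left(H^2+\sqrt{\frac{\log N}{NH^d}}\right)\le C\left(h_n^2+\sqrt{\frac{\log n}{nh_n^d}}\right).$$

This proves (1.2).

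**Proof of (ii).** Take $\delta=1/\log N$ and $p=N^{3/(2\nu+2)}$. Then (3.1) is at most $CN^{-1/2}(\log N)^{(d+1)/2}$. The right side of (3.2) tends to $0$ as $n\to\infty$, because $H<2h_n$ and $NH^d\ge N^{2/(\nu+1)}$. ∎

### Proof of Corollary 3.4

All inequalities below hold for large $n$.

(a) Condition (1.1) gives $n^{\nu-3}h_n^{d(\nu+1)}\ge1$. This is (2.2) with $b=4$, so Theorem 3.3(i) applies.

(b) Here $nh_n^d\ge n^{(2d+4)/(\nu+d+3)}$ and $\nu+d+3<2(\nu+1)$. Hence (2.2) holds with $b=d+2$, which exceeds $4-\frac6{d+4}$ for every $d\ge1$. Theorem 3.3(i) applies.

(c) Here $n^{\nu-1}h_n^{d(\nu+1)}\ge1$. This is (2.2) with $b=2$, so Theorem 3.3(ii) applies. ∎
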